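# Inference for Support Vector Regression in Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, under conditionally symmetric errors, support vector regression (SVR) and median regression keep their classical asymptotic distributions when the number of regressors $d$ is almost as large as the sample size $n$. It suffices that $d\log n=o(n)$ when the controls have independent sub-Gaussian components, and that $d\log^2 n=o(n)$ when they are log-concave. The errors may be heteroskedastic, and the regressors of interest may depend on the controls nonlinearly. Outside special designs, earlier theory for such losses requires roughly $d^3=o(n)$. Under homoskedasticity, the bandwidth-free SVR rankscore test is asymptotically exact over the same range. A randomized version is valid for every fixed design whose maximal leverage is $o(1/\log d)$. The proofs rest on an exact identity, by which a randomly perturbed linear program has the same solution, in distribution, as a smooth estimation problem.

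## 1 Introduction

This paper concerns error bars for support vector regression with many regressors. Bai, Ho, Pouliot and Shea (2019) obtain error bars for SVR with an $\ell_1$ penalty ($\ell_1$-SVR) by inverting a test built from the dual linear program, in the manner of the regression rankscores of Gutenbrunner and Jurečková (1992). Their procedure needs no density estimate. Its justification, however, holds the number of regressors fixed, whereas SVR is typically chosen because features are plentiful.

The obstacle is the support vectors. About $d$ residuals sit exactly at a kink of the loss, and the classical argument discards their contribution to the score. This costs $d/\sqrt n$ on the scale of the test statistic, so the argument cannot pass $d=\sqrt n$.

General results for losses with kinks stop earlier. Welsh (1989) and He and Shao (2000) require $d^3=o(n)$ up to logarithms; see also Belloni et al. (2019). He et al. (2023) reach $d=o(n^{3/8})$ by smoothing the loss with a bandwidth. More is known for one-way fixed effects, where the nuisance problem separates across individuals. There Galvao et al. (2020) allow nearly $\sqrt n$ effects, and Chiang and Wu (2026) allow nearly $n^{3/4}$ after a bias correction. In a contamination model, Xie et al. (2025) obtain robust intervals when $d^2\lesssim n$.

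The question of how fast $d$ may grow goes back to Huber (1973), who showed that vanishing leverage is enough for least squares. For smooth losses, Portnoy (1985) and Mammen (1989) reach about $n^{2/3}$. Lei et al. (2018) allow $d$ proportional to $n$ for smooth, strongly convex losses under conditions on the design, using Poincaré inequalities. The proportional regime is also understood for Gaussian designs with errors independent of the regressors (El Karoui et al., 2013; Donoho and Montanari, 2016). These methods need either derivatives of the solution or Gaussian structure. The dual solution of SVR is a discontinuous function of the data.

The SVR setting suggests a way forward. Bai et al. (2019) assume symmetric errors so that SVR estimates the conditional median. Symmetry also makes the contribution of the support vectors an odd function of the errors, so it has mean zero in every dimension. What is missing is a bound on its fluctuations.

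**Contribution** We supply this bound. Theorem 3.1 shows that the unmodified $\ell_1$-SVR estimator and its rankscores have their fixed-dimensional expansions for $d$ within a logarithmic factor of $n$, over a broad class of discrete and continuous random designs. To our knowledge this is new even for unpenalized median regression. Theorem 3.2 treats arbitrary fixed designs, after a random perturbation that costs no local power. The main tool, Lemma 3.1, states that the law of a convex regression estimator depends on each random score function only through its one-point marginal distributions.

**Outline** Section 2 gives the model and assumptions. Section 3 presents the identity and the results on inference. Section 4 verifies the design condition in examples and discusses sharpness. Section 5 concludes. The remaining proofs are in the appendix.

## 2 Setup and Notation

We observe
$$Y_i=X_i'\beta+Z_i'\gamma+e_i,\qquad 1\le i\le n,$$
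with $X_i\in\mathbb R^{d_x}$ and $Z_i\in\mathbb R^{d_z}$. Put $W_i=(X_i',Z_i')'$, $\theta=(\beta',\gamma')'$ and $d=d_x+d_z$. The dimension $d_z$ is fixed, while $d_x$, $\theta$ and the distribution of the data may change with $n$. Bold letters stack observations, and $\mathbf M=I-\mathbf X(\mathbf X'\mathbf X)^{-1}\mathbf X'$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. The constants $0<c<C$ do not depend on $n$.

Fix $\epsilon\ge0$ and let
$$\rho(r)=\max\{0,|r|-\epsilon\},\qquad \psi(r)=1\{r>\epsilon\}-1\{r<-\epsilon\}.$$
Median regression is the case $\epsilon=0$. The $\ell_1$-SVR estimator $\hat\theta=(\hat\beta',\hat\gamma')'$ is any solution of
$$\min_{b,r}\ \sum_{i}\rho(Y_i-X_i'b-Z_i'r)+\lambda_n(\|b\|_1+\|r\|_1).\tag{1}$$

**Assumption 2.1.** Conditionally on the regressors, the errors are independent and

(a) $e_i$ is symmetric about zero;

(b) on $[\epsilon-c,\epsilon+c]$, $e_i$ has a $C$-Lipschitz density $f_i$ with $c\le f_i\le C$.

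If $\epsilon>0$ we take $c<\epsilon$ without loss of generality. No moments are required, and away from $\pm\epsilon$ the errors may have atoms or gaps. Write $\omega_i=2f_i(\epsilon)$ and $\Omega=\operatorname{diag}(\omega_i)$. The next condition is used only to studentize without estimating a density.

**Assumption 2.2.** The quantities $\omega_i=\omega$ and $P\{|e_i|>\epsilon\mid W_i\}=\bar p$ depend neither on $i$ nor on the regressors.

For random designs we assume the following.

**Assumption 2.3.** The pairs $(W_i,e_i)$ are i.i.d. Moreover $X_i=(X_{1i}',X_{2i}')'$, where $X_{1i}$ has fixed dimension and contains the constant, and $X_{2i}\in\mathbb R^p$, $p\ge2$, has mean zero. With $V_i=\operatorname{Var}(X_{2i})^{-1/2}X_{2i}$:

(a) The eigenvalues of $E[W_iW_i']$ lie in $[c,C]$, and $E[(x'W_i)^4]\le C$ for all unit vectors $x$.

(b) $p=o(n)$ and $\max_i\|V_i\|^2\log(2p)=o_P(n)$.

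(c) There are $\sigma_n\ge0$ with $\sigma_n^2p\to0$ such that, for every fixed $\eta\in(0,1)$ and an independent $\xi\sim N(0,I_p)$,
$$\max_{\eta n\le N\le n}d_{TV}\Big(n^{-1/2}\sum_{i\le N}V_i+\sigma_n\xi,\ \ (N/n+\sigma_n^2)^{1/2}\xi\Big)\to0 .$$

Part (c) is a central limit theorem for the controls alone. The term $\sigma_n\xi$ allows them to be discrete, and it plays no role in the procedure. Beyond (a), nothing restricts the dependence of $X_{1i}$ and $Z_i$ on $X_{2i}$.

**Assumption 2.4.** $\lambda_n^2d=o(n)$.

Since the loss in (1) is not divided by $n$, the leading case of Bai et al. (2019) corresponds to constant $\lambda_n$. It satisfies Assumption 2.4 whenever $d=o(n)$.

## 3 Inference

To test $H_0:\gamma=\gamma_0$, consider the short problem
$$\min_b\ \sum_i\rho(Y_i-Z_i'\gamma_0-X_i'b)-u'\mathbf Xb+\lambda_n\|b\|_1\tag{2}$$
and its dual
$$\max_{a\in[-1,1]^n}\ (\mathbf Y-\mathbf Z\gamma_0)'a-\epsilon\|a\|_1\quad\text{subject to}\quad\|\mathbf X'(a+u)\|_\infty\le\lambda_n .\tag{3}$$
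We set $u=0$ except in Theorem 3.2. Any solutions $\hat b$ of (2) and $\hat a=\hat a(\gamma_0)$ of (3) satisfy
$$\hat a_i\in\partial\rho(Y_i-Z_i'\gamma_0-X_i'\hat b),\qquad \mathbf X'(\hat a+u)\in\lambda_n\partial\|\hat b\|_1.\tag{4}$$
The rankscore statistic of Bai et al. (2019) is
$$T_n(\gamma_0)=(\hat p_n\mathbf Z'\mathbf M\mathbf Z)^{-1/2}\,\mathbf Z'\hat a(\gamma_0),\tag{5}$$
where $\hat p_n$ is the fraction of residuals from (2) that are at least $\epsilon$ in absolute value.

Our analysis of (5) starts from the following finite-sample identity.

**Lemma 3.1.** *Let $x_1,\dots,x_n\in\mathbb R^k$, and let $Q:\mathbb R^k\to(-\infty,\infty]$ be closed, proper and convex. Let $(\ell_i)$ and $(\ell_i^*)$ each be a family of $n$ independent random convex functions from $\mathbb R$ to $\mathbb R$. Suppose that, for each $i$ and each fixed $m$, the right derivatives of $\ell_i$ and $\ell_i^*$ at $m$ have the same distribution. Then the minimum-norm minimizers of*
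$$Q(b)+\sum_i\ell_i(x_i'b)\qquad\text{and}\qquad Q(b)+\sum_i\ell_i^*(x_i'b)$$
*have the same distribution, where the minimizer is set to $\infty$ if none exists.*

PROOF OF LEMMA 3.1. Suppose first that $Q$ is strongly convex. Take the two families independent, and replace $\ell_i$ by $\ell_i^*$ one index at a time. At step $i$ we may assume $x_i\ne0$. Condition on all the other terms, and call their sum, including $Q$, $Q_i$. Let
$$q(m)=\inf\{Q_i(b):x_i'b=m\},$$
and let $b(m)$ be the unique minimizer when $q(m)<\infty$. The overall minimizer is $b(\hat m)$, where $\hat m$ is the unique minimizer of $q+\ell_i$. Use right derivatives, with $q'=-\infty$ to the left of the domain of $q$ and $q'=+\infty$ to its right. Then
$$P\{\hat m\le m\}=P\{\ell_i'(m)\ge-q'(m)\}.$$
The right side is unchanged when $\ell_i^*$ replaces $\ell_i$. Hence so is the law of $b(\hat m)$.

For general $Q$, add $\kappa\|b\|^2$ and let $\kappa\downarrow0$. The minimizer converges to the minimum-norm minimizer if one exists, and to infinity otherwise. ∎

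**Remark 3.1.** The one-dimensional step is the familiar relation between a location M-estimator and its score (Huber, 1964), and the replacement scheme is Lindeberg's. The conclusion resembles the dimensional reduction of Parisi and Sourlas (1979) for random fields. ∎

To see how the lemma helps, suppose the $u_i$ in (2) are independent Gaussian variables. As a function of the error $m$ in its fitted value, observation $i$ has score $\psi(e_i-m)+u_i$. Every realization of this function has jumps, but its distribution at a fixed $m$ is a normal mixture whose quantiles move smoothly with $m$. Lemma 3.1 lets us replace the score by a randomly chosen quantile curve. The linear program thus becomes, with no approximation, a smooth problem to which Gaussian concentration applies.

When $u=0$, the data provide the perturbation. Observations with errors far from $\pm\epsilon$ enter the objective linearly, and under Assumption 2.3 their total contribution is nearly Gaussian.

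We can now state the main result. Define
$$\tilde Z_i=Z_i-E[\omega_iZ_iX_i']\,E[\omega_iX_iX_i']^{-1}X_i .$$

**Theorem 3.1.** *Suppose Assumptions 2.1, 2.3 and 2.4 hold, and let $u=0$.*

*(a) For every nonrandom sequence of unit vectors $x_n\in\mathbb R^d$,*
$$\sqrt n\,x_n'(\hat\theta-\theta)=x_n'E[\omega_iW_iW_i']^{-1}\,n^{-1/2}\sum_iW_i\psi(e_i)+o_P(1).$$

*(b) Uniformly over $t$ in bounded subsets of $\mathbb R^{d_z}$ and over solutions of (3),*
$$n^{-1/2}\mathbf Z'\hat a(\gamma+n^{-1/2}t)=n^{-1/2}\sum_i\tilde Z_i\psi(e_i)-E[\omega_i\tilde Z_i\tilde Z_i']\,t+o_P(1).$$

The leading terms are sums of i.i.d. centered variables with bounded fourth moments. Every contrast of $\hat\theta$, including a fitted value at a given point, is therefore asymptotically normal with the usual sandwich variance and no bias.

**Corollary 3.1.** *Suppose Assumptions 2.1–2.4 hold. Then $T_n(\gamma)\xrightarrow{d}N(0,I_{d_z})$.*

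*Suppose further that $d_z=1$, and compute $\hat p_n$ from the residuals of (1). Then $\{\gamma_0:|T_n(\gamma_0)|\le z_{1-\alpha/2}\}$ is an interval with limiting coverage $1-\alpha$. Its endpoints are*
$$\hat\gamma\pm z_{1-\alpha/2}\Big(\frac{\bar p}{n\,\omega^2E[\tilde Z_i^2]}\Big)^{1/2}+o_P(n^{-1/2}).$$

**Remark 3.2.** Error bars without a bandwidth remain available if Assumption 2.2 fails. Split the sample into a fixed number of equal batches and apply Theorem 3.1(a) to each. The Student interval formed from the batch estimates, as in Ibragimov and Müller (2010), is then asymptotically exact. ∎

Series regressors and multiway fixed effects need not satisfy Assumption 2.3. For such designs we generate the perturbation ourselves. Let $h_n$ be the largest diagonal entry of $\mathbf W(\mathbf W'\mathbf W)^{-1}\mathbf W'$, and put
$$\check{\mathbf Z}=\mathbf Z-\mathbf X(\mathbf X'\Omega\mathbf X)^{-1}\mathbf X'\Omega\mathbf Z,\qquad B_n=(\check{\mathbf Z}'\check{\mathbf Z})^{-1/2}.$$

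**Theorem 3.2.** *Let $\mathbf W$ be any sequence of nonrandom designs of full column rank with $h_n\log d\to0$. Suppose Assumption 2.1 holds and $\lambda_n^2d_x=O(\lambda_{\min}(\mathbf X'\mathbf X))$. Draw $u\sim N(0,I_n)$ independently of the data. Then (3) is feasible with probability tending to one, and for each fixed $t$, uniformly over its solutions,*
$$B_n\check{\mathbf Z}'\hat a(\gamma+B_nt)=B_n\check{\mathbf Z}'\psi(\mathbf e)-B_n\check{\mathbf Z}'\Omega\check{\mathbf Z}B_n\,t+o_P(1).$$
*If Assumption 2.2 also holds, then $\check{\mathbf Z}=\mathbf M\mathbf Z$ and*
$$(\hat p_n\mathbf Z'\mathbf M\mathbf Z)^{-1/2}\,\mathbf Z'\mathbf M\hat a(\gamma)\xrightarrow{d}N(0,I_{d_z}).$$

**Remark 3.3.** The expansion does not involve $u$. The perturbation therefore costs no local power, and its scale need not be tuned. Random linear perturbations have been used for resampling (Parzen et al., 1994) and for privacy (Chaudhuri et al., 2011). Here their purpose is to make Lemma 3.1 effective. ∎

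## 4 Examples

The following proposition verifies the design condition for the two classes named in the abstract.

**Proposition 4.1.** *Parts (b) and (c) of Assumption 2.3 hold in each of the following cases.*

*(i) Up to a rotation, $V_i$ has independent, uniformly sub-Gaussian coordinates, and $p\log n=o(n)$.*

*(ii) $V_i$ is log-concave, and $p\log^2n=o(n)$.*

Case (i) includes binary controls and their linear transformations. Case (ii) includes uniform distributions on arbitrary convex bodies. In either case $Z_i$ may be, for instance, a treatment indicator whose propensity score is any function of the controls bounded away from zero and one. The scale and shape of the errors may depend on both treatment and controls.

These growth conditions are close to the limit of the classical theory. When $d/n$ converges to a positive constant, the variance of median regression in general differs from its classical value, even for Gaussian designs (El Karoui et al., 2013). Thus at most logarithmic factors can be gained in Theorem 3.1(a).

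The logarithm in Theorem 3.2 cannot be dropped. Let $\mathbf X$ consist of indicators of $d_x$ groups of size $k$, and let $\lambda_n=0$. Then (3) is infeasible as soon as $|\sum u_i|>k$ in one group. This has probability $2\Phi(-\sqrt k)$ per group, where $\Phi$ is the standard normal distribution function. For $k=\lfloor\log d_x\rfloor\to\infty$, the leverage $1/k$ vanishes, yet infeasibility has probability tending to one.

Symmetry is what removes the bias. Without it, a bias of order $d/n$ is known to arise in robust regression and in panel quantile regression (Huber, 1973; Chiang and Wu, 2026). Such a bias matters once $d$ is of order $\sqrt n$.

## 5 Conclusion

Under the symmetry assumption that makes SVR a median regression method, its classical distribution theory and its bandwidth-free error bars extend to nearly linear dimension. The proof does not discard the support vectors. It passes to a smooth problem with the same solution in distribution, through an identity that holds for any convex loss and penalty. We have not settled whether the perturbation in Theorem 3.2 can be omitted for every fixed design, and our results do not cover $d>n$.

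## Appendix A Proofs

We use two standard facts.

*Matrix Chernoff bound* (Tropp, 2012). Consider a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $R$, whose mean has eigenvalues in $[c,C]$. If $R\log(2p)\to0$, the extreme eigenvalues of the sum differ from those of its mean by $o_P(1)$.

*Convexity lemma* (Pollard, 1991; Rockafellar, 1970, Theorem 24.5). Suppose finite random convex functions on a fixed Euclidean space equal $-t'S_n+t'J_nt/2+o_P(1)$ for each $t$, where $S_n=O_P(1)$ and $J_n$ is nonrandom with eigenvalues in $[c,C]$. Then the approximation is uniform on bounded sets. Their subgradients equal $-S_n+J_nt+o_P(1)$ uniformly on bounded sets, and their minimizers equal $J_n^{-1}S_n+o_P(1)$.

### A.1 Proof of Theorem 3.1

Let $U_i=(X_{1i}',Z_i')'$ and define
$$\tilde U_i=U_i-E[\omega_iU_iV_i']E[\omega_iV_iV_i']^{-1}V_i,\qquad S_n=n^{-1/2}\sum_i\tilde U_i\psi(e_i),\qquad J_n=E[\omega_i\tilde U_i\tilde U_i'].$$
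By Assumption 2.3(a), $E\|\tilde U_i\|^4$ is bounded, $E\|V_i\|^4=O(p^2)$, and the eigenvalues of $J_n$ are bounded away from zero and infinity. Moreover,
$$\Big\|\frac{\mathbf W'\mathbf W}{n}-E[W_iW_i']\Big\|=o_P(1),\quad\Big\|\frac1n\sum_i\omega_iV_i\tilde U_i'\Big\|=o_P(1),\quad\max_i\|\tilde U_i\|=o_P(\sqrt n).\tag{6}$$
For the $VV'$ block, truncate $\|V_i\|^2$ at a level $o(n/\log 2p)$ that no observation exceeds with probability tending to one, and apply the matrix Chernoff bound. The fourth moment condition makes the truncation bias vanish. The other claims follow from Markov's inequality, the cross terms being $O_P(\sqrt{p/n})$.

Parametrize a candidate $\tilde\theta$ by
$$W_i'(\tilde\theta-\theta)=m_i(t,b):=n^{-1/2}(\tilde U_i't+V_i'b).$$
Thus $t$ is $\sqrt n$ times the deviation of the coefficients on $U_i$. The penalty becomes a convex function $\Lambda(t,b)$ with Lipschitz constant $O(\lambda_n\sqrt{d/n})=o(1)$. Define
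$$L_n(t,w)=\inf_b\Big\{\sum_i\rho(e_i-m_i(t,b))-w'b+\Lambda(t,b)\Big\}.\tag{7}$$
This function is convex in $t$ and concave in $w$. Our goal is to expand $L_n(t,0)$.

*Step 1: expansion with a small Gaussian $w$.* Fix $t$. Let $w\sim N(0,k\sigma_n^2I_p)$ be independent of the data, for a fixed $k\ge2$.

Assumption 2.1 gives $P\{|e_i|>\epsilon+c/2\mid W_i\}\ge c^2$. Using $W_i$, $|e_i|$ and auxiliary randomization, independently across $i$, we can therefore form disjoint sets
$$F_1,F_2\subset\{i:|e_i|>\epsilon+c/2\}\quad\text{with}\quad P\{i\in F_j\mid W_i\}=c^2/2 .$$
Each $F_j$ is independent of the regressors. Let problem $j$ be the minimization in (7) with $\rho(e_i-m_i)$ replaced by $\rho(e_i)-\psi(e_i)m_i$ for $i\in F_j$. Up to a constant, this is an SVR on the rows outside $F_j$ with linear term $-v_j'b$, where
$$v_j=n^{-1/2}\sum_{i\in F_j}\psi(e_i)V_i+w .$$

Condition on $F_j$. Then $v_j$ is independent of the other rows, and the $\psi(e_i)$, $i\in F_j$, are fair signs independent of the $V_i$. Each sign occurs at least $c^2n/8$ times with probability tending to one. Apply Assumption 2.3(c) separately to the two signs, assigning each an independent $N(0,\sigma_n^2I_p)$ component of $w$. It follows that $v_j$ can be coupled to equal, with probability tending to one, a vector
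$$\bar v_j\sim N\big(0,(|F_j|/n+k\sigma_n^2)I_p\big)\tag{8}$$
that is independent of the other rows given $F_j$.

The rows outside $F_j$ have regressors with the original distribution, so the analogue of (6) holds for them. Their errors satisfy Assumption 2.1 with new constants, and with $\omega_i$ multiplied by $(1-c^2/2)^{-1}$. Conditionally on their regressors, apply Lemma A.3 with
$$x_i=n^{-1/2}V_i,\qquad\mu_i=n^{-1/2}\tilde U_i't,\qquad z_i=\text{a coordinate of }n^{-1/2}\tilde U_i .$$
With probability tending to one, problem $j$ has a unique minimizer $b_j$, and
$$\|b_j\|=O_P(\sqrt p),\qquad\max_{i\notin F_j}|m_i(t,b_j)|=o_P(1).$$

Near $b_j$, problem $j$ then coincides with the problem in which both $F_1$ and $F_2$ are linearized. By convexity, $b_1$ and $b_2$ are each the unique minimizer of that problem, so $b_1=b_2$. Since $F_1$ and $F_2$ are disjoint, $\max_i|m_i(t,b_1)|=o_P(1)$ over all $i$. Hence $b_1$ is also the unique minimizer in (7). Denote it by $\hat b(w)$.

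On this event $L_n(\cdot,w)$ is finite everywhere, because the objective is Lipschitz in $t$. Each of its subgradients at $t$ has the form $-n^{-1/2}\sum_i\tilde U_ia_i+o(1)$, for a dual solution $a$ of (7). Such an $a$ equals $\psi(e_i)$ on $F_1$, and its other coordinates form a dual solution of problem 1. By (11) and the law of large numbers, the subgradient is $-S_n+J_nt+o_P(1)$.

Apply this at finitely many points of the segment $[0,t]$. The increment of a convex function lies between its lower and upper Riemann sums, so refining the grid gives
$$L_n(t,w)-L_n(0,w)=-t'S_n+t'J_nt/2+o_P(1).\tag{9}$$

*Step 2: removing $w$.* Let $w_1,w_2$ be independent vectors of the kind used in Step 1, possibly with different values of $k$. By optimality,
$$-w_2'\hat b(w_1+w_2)\le L_n(t,w_1+w_2)-L_n(t,w_1)\le-w_2'\hat b(w_1).$$
By independence, the right side is $O_P(\sigma_n\sqrt p)=o_P(1)$.

For the left side, construct $\bar v_1$ in (8) from $w_1$, independently of $w_2$. With probability tending to one, $\hat b(w_1+w_2)$ equals a function of $F_1$, the rows outside $F_1$, and $\bar v_1+w_2$. Given these, $w_2$ is Gaussian. Its mean is $\bar v_1+w_2$ times a scalar of order $O_P(\sigma_n^2)$, and its covariance has norm $O(\sigma_n^2)$. The left side is thus $O_P(\sigma_n^2p+\sigma_n\sqrt p)=o_P(1)$.

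Exchanging $w_1$ and $w_2$ yields $L_n(t,w_1)-L_n(t,w_2)=o_P(1)$. Take $w\sim N(0,2\sigma_n^2I_p)$, let $w_2$ be an independent copy, and let $w_1$ be $-w$, $w$ and $2w$ in turn. The three values of $L_n(t,w_1)$ differ by $o_P(1)$. Concavity gives
$$\tfrac12\{L_n(t,w)+L_n(t,-w)\}\le L_n(t,0)\le2L_n(t,w)-L_n(t,2w).$$
Therefore $L_n(t,0)=L_n(t,w)+o_P(1)$, and (9) holds with $w=0$.

*Step 3: conclusion.* The function $L_n(\cdot,0)$ is the objective (1) minimized over the coefficients on $X_{2i}$. By the convexity lemma, its minimizers are $J_n^{-1}S_n+o_P(1)$. The partitioned inverse formula turns this into (a) for contrasts of the coefficients on $U_i$.

For a general contrast, rotate $V_i$ so that the contrast involves only its first coefficient, and move that coordinate from $V_i$ into $U_i$. The remaining coordinates inherit Assumption 2.3(b)–(c). The penalty entered only through its convexity and its Lipschitz constant. The same proof therefore gives (a) in general.

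For (b), partition $t=(t_1,t_2)$, $S_n$ and $J_n$ according to $(X_{1i},Z_i)$. Problem (2) minimizes $L_n(t_1,t_2,0)$ over $t_1$. Uniformly over bounded $t_2$, its minimizers satisfy
$$\hat t_1=J_{11}^{-1}(S_1-J_{12}t_2)+o_P(1).$$
By (4), $L_n(\cdot,0)$ has a subgradient $(0,-n^{-1/2}\mathbf Z'\hat a+o(1))$ at $(\hat t_1,t_2)$. The uniform convergence of subgradients gives
$$n^{-1/2}\mathbf Z'\hat a=(S_2-J_{21}J_{11}^{-1}S_1)-(J_{22}-J_{21}J_{11}^{-1}J_{12})t_2+o_P(1).$$
By iterated projection, this is (b). ∎

### A.2 Proof of Corollary 3.1

Under Assumption 2.2, $E[X_i\tilde Z_i']=0$, so $\|\mathbf X'\tilde{\mathbf Z}\|^2=O_P(nd)$. Together with (6), this gives
$$n^{-1}\mathbf Z'\mathbf M\mathbf Z=n^{-1}\tilde{\mathbf Z}'\mathbf M\tilde{\mathbf Z}=E[\tilde Z_i\tilde Z_i']+o_P(1).$$

Assumption 2.1 implies $E[\rho(e_i-m)-\rho(e_i)\mid W_i]\ge c'\min(m^2,1)$ for some $c'>0$. On a sphere of small fixed radius $s$ about $\theta$, the expected excess loss per observation is thus at least $c'(cs^2-Cs^4)>0$. By symmetrization and contraction, the average excess loss differs from its mean by $O_P(\sqrt{d/n})$, uniformly on that sphere. The change in the penalty, divided by $n$, is $o(1)$. Convexity shows that the solutions of (1), and of (2) at $\gamma_0=\gamma$, are consistent in norm.

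By (6), the mean squared difference between residuals and errors then vanishes. The errors have bounded densities near $\pm\epsilon$, so $\hat p_n=\bar p+o_P(1)$ for either choice of residuals.

The first claim now follows from Theorem 3.1(b) and Lyapunov's theorem. If $d_z=1$, then $-\mathbf Z'\hat a(\gamma_0)$ is a subgradient of the value of (2), which is convex in $\gamma_0$. It is therefore monotone, and the acceptance region is an interval. Its endpoints follow from the two parts of Theorem 3.1. ∎

### A.3 Proof of Theorem 3.2

Apply Lemma A.3 with $x_i=(\mathbf X'\mathbf X)^{-1/2}X_i$, $v=\sum_iu_ix_i\sim N(0,I)$, $\mu=\check{\mathbf Z}B_nt$, and $z$ a column of $\check{\mathbf Z}B_n$. The difference $(\mathbf Z-\check{\mathbf Z})B_nt$ lies in the span of $\mathbf X$ and is absorbed by translating $b$. In these coordinates the penalty has a bounded Lipschitz constant.

We have $\|z\|=1$ and $\mathbf X'\Omega z=0$. Since $z$ and $\mu$ lie in the span of $\mathbf W$, $\|z\|_\infty\le\sqrt{h_n}$ and $\|\mu\|_\infty\le\sqrt{h_n}\|t\|$. The lemma gives a solution of (2), hence feasibility of (3), and the stated expansion.

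The lemma also shows that residuals and errors differ by $o_P(1)$ uniformly. Under Assumption 2.2, this gives $\hat p_n=\bar p+o_P(1)$, and Lindeberg's theorem completes the proof. ∎

### A.4 Proof of Proposition 4.1

In both cases $\max_i\|V_i\|^2=O_P(p+\log^2n)$. This follows from Bernstein's inequality in case (i), and from Paouris (2006) in case (ii). Part (b) follows. For part (c), rescale and consider $N^{-1/2}\sum_{i\le N}V_i+s\xi$, where $s=\sigma_n\sqrt{n/N}$.

(i) Choose $\sigma_n$ with $\sigma_n^2p\to0$ and $\sigma_n^2n/\log n\to\infty$. Consider one coordinate, whose summands have third moment $\mu_3$. Let $q$ be its density, $q_0$ the $N(0,1+s^2)$ density, and $q_1$ the function with Fourier transform
$$e^{-(1+s^2)t^2/2}\{1+\mu_3(\mathrm it)^3/(6\sqrt N)\}.$$
Then $\int(q_1-q_0)^2/q_0=O(1/N)$.

Let $\Delta$ be the Fourier transform of $q-q_1$. The Edgeworth expansion of characteristic functions under bounded fourth moments (Bhattacharya and Ranga Rao, 1976, Section 9) gives
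$$|\Delta(t)|+|\Delta'(t)|\le C'N^{-1}(1+|t|)^{C'}e^{-t^2/4},\qquad|t|\le c'\sqrt N .$$
For larger $|t|$, the left side is at most $C'(1+|t|)^4e^{-s^2t^2/2}$. The $L^2$ norm of this bound over that range is $o(1/N)$, by the choice of $\sigma_n$. The Cauchy–Schwarz inequality and Plancherel's identity give
$$\|q-q_1\|_1\le C'(\|\Delta\|_2+\|\Delta'\|_2)=O(1/N).$$
Hence
$$\int(\sqrt q-\sqrt{q_0})^2\le2\|q-q_1\|_1+2\int(q_1-q_0)^2/q_0=O(1/N).$$
Squared Hellinger distance is subadditive over independent coordinates, and $p/N\to0$.

(ii) Courtade et al. (2019) prove the following. Let an isotropic law on $\mathbb R^p$ have Poincaré constant $C_P$ and Fisher information $\mathcal I$ relative to $N(0,I_p)$. Then the normalized sum of $N$ copies has relative entropy at most $(k/2)\log(1+\mathcal I/k)$, where $k=C_Pp/N$. Isotropic log-concave laws have $C_P=O(\log p)$ (Klartag, 2023).

Take $\sigma_n=1/n$ and apply the bound to $(V_i+s\xi_i)/\sqrt{1+s^2}$, with independent standard normal $\xi_i$. This law has $C_P=O(\log p)$ and $\mathcal I\le p/s^2\le pn^2$. The relative entropy is $O(p\log^2n/n)$, and Pinsker's inequality gives (c). ∎

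### A.5 Auxiliary Lemmas

**Lemma A.1.** *Let $y$ be a standard Gaussian vector, $\mathcal G=-\mathcal G$ a Borel set, and $F:\mathcal G\to\mathbb R$ odd and $L$-Lipschitz. Then*
$$E[F(y)^2;\,y\in\mathcal G]\le L^2,\qquad P\{y\in\mathcal G,\ |F(y)|>s\}\le2e^{-s^2/(2L^2)}.$$

PROOF OF LEMMA A.1. Extend $F$ to an $L$-Lipschitz function $\bar F$ on the whole space. Then $\{\bar F(y)-\bar F(-y)\}/2$ is another such extension, and it has mean zero. Apply the Gaussian Poincaré and concentration inequalities to it. ∎

Let $e$ satisfy Assumption 2.1 with density $f$, and let $u\sim N(0,\delta^2)$ be independent of $e$. Fix $0<\tau<c/2$. Call $e$ *near* if $\big||e|-\epsilon\big|<\tau$, and *far* otherwise. The probability $\pi$ that $e$ is near lies in $[2c\tau,4C\tau]$. For $m,y\in\mathbb R$, define

- $A(m,y)$, the $\Phi(y)$-quantile of $\psi(e-m)+u$ given that $e$ is near;
- $A^{\rm far}(y)$, the $\Phi(y)$-quantile of $\psi(e)+u$ given that $e$ is far.

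The function $A$ is continuous and nonincreasing in $m$. By symmetry, $A(-m,-y)=-A(m,y)$ and $A^{\rm far}$ is odd.

**Lemma A.2.** *There are constants $K_0=K_0(c,C,\delta)$ and $K=K(c,C,\delta,\tau)$ such that, for $|m|\le\tau/2$:*

*(a) $A(m,\cdot)$ and $A^{\rm far}$ are $K_0$-Lipschitz.*

*(b) $D=-\partial_mA$ satisfies $0\le D(m,y)\le K$ and $|D(m,y)-D(0,y)|\le K|m|$ for all $y$.*

*(c) $\pi E[D(0,y)]=2f(\epsilon)$ for $y\sim N(0,1)$.*

PROOF OF LEMMA A.2. Let $G=\Phi(\cdot/\delta)$ and $g=G'$. The function $A$ solves $H(m,A)=\Phi(y)$, where
$$H(m,a)=p_-(m)G(a+1)+\{1-p_-(m)-p_+(m)\}G(a)+p_+(m)G(a-1)$$
and
$$p_+(m)=p_-(-m)=\pi^{-1}\int_m^\tau f(\epsilon+s)\,ds\ge c/(8C).$$
The far distribution has the same form, with constant weights $p_\pm\ge c^2/2$. In both cases, writing subscripts for partial derivatives,
$$H_a\ge c_0\{g(a-1)+g(a+1)\},\tag{10}$$
with $c_0>0$ independent of $\tau$.

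(a) We have $\partial_yA=\Phi'(y)/H_a(m,A)$. If $|A|\le1$, the denominator is at least $c_0g(1)$. If $A>1$, then $\Phi(y)\ge G(A-1)$, so $y\ge(A-1)/\delta>0$. Hence $\Phi'(y)\le\delta g(A-1)\le\delta H_a/c_0$. The case $A<-1$ is symmetric, and the same argument covers $A^{\rm far}$.

(b) We have $D=(H_m/H_a)(m,A)$, where
$$\pi H_m=f(\epsilon-m)\{G(a+1)-G(a)\}+f(\epsilon+m)\{G(a)-G(a-1)\}.$$
Let $K$ vary from line to line. By (10), Mills' inequality, and the bound $g(a)\le K\{g(a-1)+g(a+1)\}$,
$$0\le H_m\le\frac{KH_a}{1+|a|},\qquad|H_{ma}|\le KH_a,\qquad|H_{aa}|\le K(1+|a|)H_a .$$
Since $f$ is Lipschitz, $H_m$ is Lipschitz in $m$ with constant $K\{g(a-1)+g(a+1)\}$. Thus $H_m/H_a$ is bounded and Lipschitz on $[-\tau/2,\tau/2]\times\mathbb R$. Boundedness makes $A$ Lipschitz in $m$, and (b) follows by composition.

(c) Differentiate $E[A(m,y)]=p_+(m)-p_-(m)$ at zero, using (b) and dominated convergence. ∎

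**Lemma A.3.** *For each $n$, let $e_1,\dots,e_n$ satisfy Assumption 2.1, and suppose:*

- *$\mathbf x$ is a nonrandom $n\times p$ matrix with rows $x_i'$, such that $cI\preceq\mathbf x'\mathbf x\preceq CI$ and $h=\max_i\|x_i\|^2$ satisfies $h\log(2p)\to0$;*
- *$v\sim N(0,\Gamma)$ is independent of $\mathbf e$, with $cI\preceq\Gamma\preceq CI$;*
- *$\Lambda:\mathbb R^p\to\mathbb R$ is nonrandom, convex and $C$-Lipschitz;*
- *$z,\mu\in\mathbb R^n$ are nonrandom, with $\|z\|,\|\mu\|\le C$, $\|\mu\|_\infty\to0$ and $\|\mathbf x'\Omega z\|\to0$.*

*Then, with probability tending to one,*
$$\sum_i\rho(e_i-\mu_i-x_i'b)-v'b+\Lambda(b)$$
*has a unique minimizer $\hat b$. It satisfies $\|\mathbf x\hat b\|_\infty=o_P(1)$ and $\|\hat b\|=O_P(\sqrt p)$. Moreover,*
$$z'a=z'\psi(\mathbf e)-z'\Omega\mu+o_P(1),\tag{11}$$
*uniformly over dual solutions, meaning vectors $a$ with $a_i\in\partial\rho(e_i-\mu_i-x_i'\hat b)$ and $\mathbf x'a+v\in\partial\Lambda(\hat b)$.*

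PROOF OF LEMMA A.3. After a change of coordinates and constants, $\mathbf x'\mathbf x=I$. Put $\delta^2=c/2$ and write
$$v=\mathbf x'u+v_0,\qquad v_0=(\Gamma-\delta^2I)^{1/2}y_0,$$
with independent $u\sim N(0,\delta^2I_n)$ and $y_0\sim N(0,I_p)$.

Fix $\tau\in(0,c/2)$. We let $n\to\infty$ first and $\tau\to0$ last. Let $\mathcal N$ be the set of near observations, and put $\zeta_i=z_i1\{i\in\mathcal N\}$. Then
$$E\|\zeta\|^2\le4C^3\tau.\tag{12}$$
Set $r=(h\log2p)^{1/4}$, $\bar r=r+\|\mu\|_\infty$, and $\mathcal B=\{b:\|\mathbf xb\|_\infty\le r\}$. Take $n$ large enough that $\bar r<\tau/2$.

*Step 1: a smooth problem.* Define
$$\ell_i(m)=\begin{cases}\rho(e_i-m)-u_im,&i\in\mathcal N,\\-\{\psi(e_i)+u_i\}m,&i\notin\mathcal N,\end{cases}$$
and, for scalar $t$,
$$\Psi(b,t)=\sum_i\ell_i(x_i'b+\mu_i+\zeta_it)-v_0'b+\Lambda(b).$$
On $\mathcal B$, $\Psi(b,0)$ differs from the objective of the lemma by a constant.

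Let $y_1,\dots,y_n$ be new independent standard normal variables, and put $y=(y_0,y_1,\dots,y_n)$. Let $A_i(m,y_i)$ be the near quantile function of observation $i$ if $i\in\mathcal N$. Otherwise let it be the far quantile function, which is constant in $m$. Define $\Psi^*$ like $\Psi$, but with
$$\ell_i^*(m)=-\int_0^mA_i(s,y_i)\,ds.$$
Given $\mathcal N$ and $v_0$, the families $(\ell_i)$ and $(\ell_i^*)$ satisfy the hypothesis of Lemma 3.1. For $m\in\mathbb R^n$, write $\mathbf A(m,y)=(A_i(m_i,y_i))_{i\le n}$.

Let $\mathbf D$ be diagonal with entries $D_i=-\partial_mA_i(0,y_i)$, which vanish outside $\mathcal N$. By Lemma A.2, the $D_i$ are unconditionally independent, lie in $[0,K]$, and have means $\omega_i\ge2c$. Therefore
$$E\|\mathbf x'(\mathbf D-\Omega)z\|^2\le K^2C^2h,\qquad\operatorname{Var}(z'\mathbf D\mu)\le K^2C^2\|\mu\|_\infty^2.\tag{13}$$
By (13) and the matrix Chernoff bound, there are $\vartheta_n\to0$ such that $P\{y\in\mathcal G\}\to1$, where
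$$\mathcal G=\{y:\ \mathbf x'\mathbf D\mathbf x\succeq cI,\ \|\mathbf x'\mathbf Dz\|\le\vartheta_n\}.$$
For each $\mathcal N$ this set is symmetric, because $D_i$ is even in $y_i$.

For $m,\tilde m\in[-\bar r,\bar r]^n$, Lemma A.2(b) gives
$$\|\mathbf A(m,y)-\mathbf A(\tilde m,y)+\mathbf D(m-\tilde m)\|\le K\bar r\|m-\tilde m\|.\tag{14}$$
For large $n$ and $y\in\mathcal G$, it follows that $\Psi^*(\cdot,0)$ is $(c/2)$-strongly convex on $\mathcal B$. The same holds when $\mu$ and $\Lambda$ are set to zero.

*Step 2: the symmetric case.* For $y\in\mathcal G$, let $b^\circ(y)$ minimize $\Psi^*(\cdot,0)$ over $\mathcal B$ with $\mu=0$ and $\Lambda=0$. Given $\mathcal N$, this is an odd function of $y$.

Take $y,\tilde y\in\mathcal G$. At any point of $\mathcal B$, the gradients of the two objectives differ by at most $(K_0+\sqrt C)\|y-\tilde y\|$, by Lemma A.2(a). Adding their first-order optimality inequalities and using strong convexity gives
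$$\|b^\circ(y)-b^\circ(\tilde y)\|\le L\|y-\tilde y\|,\qquad L=2(K_0+\sqrt C)/c.\tag{15}$$
Apply Lemma A.1 to each coordinate of $b^\circ$ to obtain $E[\|b^\circ\|^2;\mathcal G]\le L^2p$. Apply it to each $x_i'b^\circ$ to obtain, with $\kappa=r^2/(8L^2)$,
$$P\{\mathcal G,\ \|\mathbf xb^\circ\|_\infty>r/2\}\le2\sum_ie^{-\kappa/\|x_i\|^2}\le\frac{4p}{\kappa}e^{-\kappa/(2h)}\to0.\tag{16}$$
Here we used $\sum_i\|x_i\|^2=p$, and the fact that $\kappa/h$ is of larger order than both $\log(2p)$ and $\log(1/\kappa)$.

Now let $R^\circ(y)=\zeta'\mathbf A(\mathbf xb^\circ(y),y)$, which is also odd. Since $\mathbf D\zeta=\mathbf Dz$, (14), (15) and Lemma A.2(a) give
$$|R^\circ(y)-R^\circ(\tilde y)|\le\{L(\vartheta_n+CK\bar r)+K_0\|\zeta\|\}\,\|y-\tilde y\|,\qquad y,\tilde y\in\mathcal G .$$
By Lemma A.1 and (12),
$$\limsup_nE[(R^\circ)^2;\mathcal G]\le4C^3K_0^2\tau.\tag{17}$$
Recall that $K_0$ does not depend on $\tau$.

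*Step 3: restoring the shift and the penalty.* Let $b^*$ be the minimum-norm minimizer of $\Psi^*(\cdot,0)$ over $\mathcal B$. On $\mathcal G$, the comparison used for (15) gives
$$\|b^*-b^\circ\|\le2(K\|\mu\|+C)/c=O(1).$$
Thus $\|b^*\|=O_P(\sqrt p)$. Since $\sqrt h=o(r)$, (16) gives $P\{\|\mathbf xb^*\|_\infty<r\}\to1$. By (13), (14) and the definition of $\mathcal G$,
$$R^*:=\zeta'\mathbf A(\mathbf xb^*+\mu,y)=R^\circ-z'\Omega\mu+o_P(1).\tag{18}$$

*Step 4: returning to the original problem.* The minimizer of $\Psi(\cdot,0)$ over $\mathcal B$ is almost surely unique. Indeed, $v_0$ has a density, and a finite convex conjugate is differentiable almost everywhere. By Lemma 3.1, this minimizer has the law of $b^*$. With probability tending to one it is interior to $\mathcal B$, and by convexity it is then the unique global minimizer $\hat b$. This proves the claims about $\hat b$.

To treat the dual, define the finite convex functions
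$$\mathcal P(t)=\min_{b\in\mathcal B}\Psi(b,t),\qquad\mathcal P^*(t)=\min_{b\in\mathcal B}\Psi^*(b,t).$$
For $s\in\mathbb R$, let $t_s$ be the unique minimizer of $\mathcal P(t)-st+t^2/2$, and define $t_s^*$ likewise. Apply Lemma 3.1 in the variables $(b,t)$, with rows $(x_i,\zeta_i)$, given $\mathcal N$ and $v_0$. It shows that $t_s$ and $t_s^*$ have the same law. Now
$$\{t_s>0\}=\{\mathcal P'_+(0)<s\},\qquad\{t_s<0\}=\{\mathcal P'_-(0)>s\},$$
and the same identities hold for the starred problem. Each one-sided derivative of $\mathcal P$ at zero therefore has the same law as its counterpart for $\mathcal P^*$.

On $\mathcal G$, the minimizer $b^*$ is unique and $\Psi^*$ is continuously differentiable in $t$. By the envelope theorem, both one-sided derivatives of $\mathcal P^*$ at zero equal $-R^*$ there.

Suppose $\hat b$ is interior to $\mathcal B$, and let $a$ be any dual solution. Then $(0,-\zeta'(a+u))$ is a subgradient of $\Psi$ at $(\hat b,0)$, so
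$$\mathcal P'_-(0)\le-\zeta'(a+u)\le\mathcal P'_+(0).$$
Also, $a_i=\psi(e_i)$ for $i\notin\mathcal N$. Hence
$$z'a-z'\psi(\mathbf e)=\zeta'(a+u)-\zeta'\{\psi(\mathbf e)+u\}.$$
Given $\mathcal N$, the last term has mean zero and variance at most $(1+\delta^2)\|\zeta\|^2$. Combining this with (12), (17) and (18), we obtain, for every $s>0$,
$$\limsup_nP\Big\{\sup_a|z'a-z'\psi(\mathbf e)+z'\Omega\mu|>s\Big\}\le C'\tau/s^2,$$
where $C'$ does not depend on $\tau$. The left side does not depend on $\tau$ either. Letting $\tau\to0$ proves (11). ∎
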